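\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Online Learning Through the Blind Frequencies of a Sensor: Koopman Resonance, Optimal Noise Rates, and Roots of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with an invariant zero on the unit circle is blind to one frequency, and no linear filter can extract training data for an unknown nonlinearity from its measurements. We ask whether the determinism of the dynamics can supply the missing frequency. For Lur'e systems whose state is an unknown smooth function of recent outputs, we give a convex learner that needs no state samples. Its ultimate error is bounded by a pseudospectral modulus of the Koopman operator, and we prove that this bound is locally optimal up to a constant. The modulus vanishes with the noise unless a zero is an eigenfrequency of the trajectory, and we compute it for periodic, hyperbolic and quasi-periodic motion. For a nonlinearity drawn from a Gaussian process the answer is arithmetic: almost surely all bounded trajectories whose limit set carries a hyperbolic measure can be learned if and only if no invariant zero is a root of unity.
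\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} unknown dynamics from partial measurements is a basic task in sensor networks and robotics. It is circular, since regression needs state samples and state estimation needs a model. The COIN-GP framework \cite{coin} breaks the circle for Lur'e systems by linear filters that turn a few outputs into a training pair for a Gaussian process (GP). A sensor that can build such a data set is called collectable, and the remaining sensors rely on their neighbors.

These filters treat the values of the nonlinearity as an arbitrary input. For such inputs, an invariant zero $z$ on the unit circle is a complete obstruction, because an oscillation $z^k$ of any amplitude can be added to the state without changing the output. Such zeros are common. Notch filters and moving averages have them, and so does the position of a sampled double integrator \cite{astrom}.

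The input is not arbitrary, however, since it is a function of the state. We therefore ask \emph{which trajectories a sensor can learn despite a blind frequency, and how accurately}. The answer is sensitive to the position of the zero on the circle. For a third-order system in controller form, the sensors
\begin{equation}\label{eq:two}
C=[5,-6,5]\quad\text{and}\quad C=[5,-5,5]
\end{equation}
both have two simple zeros of modulus one. Under a GP prior, the first almost surely learns every trajectory that approaches a hyperbolic cycle or a hyperbolic chaotic set. The second fails with positive probability, whatever algorithm it runs.

\subsection{Related Work}
For arbitrary unknown inputs the role of zeros is classical. Finite-window inversion excludes all zeros other than the origin \cite{massey}, and asymptotic observers need stable zeros \cite{hautus}. Unstable zeros can be handled at the price of a delay, provided none lies on the unit circle \cite{marro}. Recent functional and distributed observers \cite{darouach,zhao} also work with arbitrary inputs. Joint state and model estimators \cite{bin,buisson} use high-gain observers in canonical form, and the sufficient condition of \cite{coin} excludes every nonzero zero (Remark~\ref{rem:coin}).

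The closest ideas come from delay embedding \cite{takens}. For generic observables, embeddings survive finite filtering, subject to conditions on periodic orbits \cite{sauer,bhm}. Broomhead, Huke and Potts \cite{bhp} used this to construct nonlinear inverses of linear filters, fitted with access to the unfiltered signal. We borrow their nonlinear inverse, and determine when it can be identified from the filtered signal alone. Navarrete and Viswanath \cite{nv} prove an embedding theorem for a fixed coordinate observable by perturbing the whole map. Our Lemma~\ref{lem:takens} is a counterpart in which only the scalar nonlinearity is random.

Koopman methods have been used to characterize observability and to design observers \cite{mohet,tang}, and Koopman pseudospectra can be computed from state data \cite{colbrook}. Smooth eigenfunctions on manifolds are studied in \cite{das}; ours satisfy the eigenvalue equation only on an invariant set, which may be fractal. Measuring difficulty by a modulus of continuity comes from optimal recovery \cite{donoho}, and our two-point notion of local optimality follows \cite{cailow}. We know of no earlier criterion or optimal rate for learning through a unit-circle zero.

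\subsection{Contribution and Structure}
The contributions are as follows.
\begin{itemize}
\item Data acquisition: A convex program produces state estimates and training pairs without delay, for any location of the zeros. Its error matches a lower bound valid for all learners (Theorem~\ref{th:opt}).
\item Learnability: The only obstruction is resonance between a zero and the trajectory, and resonance at an irrational frequency forces a zero Lyapunov exponent (Theorem~\ref{th:clock}). This yields the root-of-unity criterion under a GP prior (Theorem~\ref{th:gp}).
\item Sharp rates: At noise level $\varepsilon$, a unit-circle zero $z\ne1$ of multiplicity $\mu$ leads to the error $\varepsilon\log^\mu(1/\varepsilon)$ on a mixing hyperbolic set, and to a fractional power of $\varepsilon$ on a typical torus (Theorem~\ref{th:rates}).
\end{itemize}
Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} presents the learner and its analysis, Section~\ref{sec:cases} computes the rates, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

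\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\psi\|_X=\sup_X|\psi|$, and $(\sigma s)(k)=s(k+1)$. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of time and of the noise level.

Fix an integer $r\ge1$. Let $W^r$ be the Sobolev space $W^{r,\infty}$ on a Euclidean space, with norm $\|\psi\|_r=\max_{j\le r}\|D^j\psi\|_{L^\infty}$. Thus $W^1$ consists of the bounded Lipschitz functions, and $W^r\subset C^{r-1}$. We use three standard facts.
\begin{itemize}
\item[(W1)] If the derivatives of a map $F$ of orders $1,\dots,r$ are bounded, then $\psi\mapsto\psi\circ F$ is bounded on $W^r$.
\item[(W2)] If $\|e\|_r$ is small enough, then $\id+e$ is a bijection and $\|(\id+e)^{-1}-\id\|_r\lesssim1$.
\item[(W3)] A sequence with $\|\psi_j\|_r\le L$ has a subsequence converging locally uniformly to some $\psi$ with $\|\psi\|_r\le L$.
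\end{itemize}

\subsection{Problem Formulation}
As in \cite{coin}, consider
\begin{align}
x(k+1)&=F(x(k)):=Ax(k)+bf(x(k)),\label{eq:sys}\\
y(k)&=Cx(k)+v(k),\qquad |v(k)|\le\varepsilon,
\end{align}
with $x\in\R^n$, $y\in\R^p$ and $0<\varepsilon\le1/2$. The scalar function $f$ is unknown, while $A$, $b$, $C\ne0$ and $\varepsilon$ are known. We assume that $(A,b)$ is controllable and use controller coordinates:
\begin{align}
x(k)&=[s(k),\dots,s(k+n-1)]^T,\nonumber\\
s(k+n)&=a^Tx(k)+f(x(k)).\label{eq:rec}
\end{align}
Let $c_0,\dots,c_{n-1}$ be the columns of $C$ and put $c(\zeta)=\sum_jc_j\zeta^j$, so that $y=c(\sigma)s+v$. Let $q$ be the monic greatest common divisor of the entries of $c$. Its roots are the invariant zeros of $(A,b,C)$, called \emph{zeros} below. There are real polynomial vectors $\tilde c$ and $t$ with
\begin{equation}\label{eq:bezout}
c=\tilde c\,q,\qquad q=t^Tc .
\end{equation}

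A \emph{scenario} is a pair $S=(f,x(0))$ with $f\in W^r$ whose trajectory is bounded. A smooth unbounded $f$ is cut off outside a large ball. Let $K$ be the closure of the trajectory and $\Omega\subset K$ its limit set. Then $F(K)\subset K$ and $F(\Omega)=\Omega$.

\begin{definition}
A \emph{learner} assigns to each $\varepsilon$ and $k$ a Borel map from $y(0),\dots,y(k)$ to estimates $\hat x(k),\hat f(k)$. Its ultimate error is
\[
E_S(\varepsilon)=\sup_v\limsup_{k\to\infty}\big(|\hat x(k)-x(k)|+|\hat f(k)-f(x(k))|\big).
\]
It \emph{learns} $S$ if $E_S(\varepsilon)\to0$ as $\varepsilon\to0$.
\end{definition}

This is the jointly practical convergence of \cite{coin}, with tolerances that vanish with the noise. Fix a window length $m$ and let $\Phi(x)=(Cx,CF(x),\dots,CF^{m-1}(x))\in\R^{mp}$.

\begin{assumption}\label{as:dec}
There is a map $\Theta:\R^{mp}\to\R^n$ in $W^r$, called a decoder, such that $\Theta\circ\Phi=F^m$ on $K$.
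\end{assumption}

The assumption says that the state could be read off from the last $m$ outputs if the scenario were known. The learner does not know $\Theta$. Theorem~\ref{th:gp} shows that the assumption holds almost surely when no zero is a root of unity. We write $\cS(\Gamma)$ for the scenarios that satisfy it with $\|f\|_r,\|\Theta\|_r\le\Gamma$.

\begin{remark}
Some such assumption is needed. If $z$ is a zero with $|z|=1$, then every signal $s(k)=\gamma\re z^k$ solves \eqref{eq:rec} for a suitable $f$, and all these signals have zero output.
\end{remark}

\begin{remark}\label{rem:coin}
The condition in \cite[Lemma~3]{coin} yields a polynomial matrix $H$ and a vector $\rho\ne0$ with $H(\zeta)c(\zeta)=\rho\,\zeta^{d^*}\det(\zeta I-A)$. Observability of $(A,C)$, which is assumed there, makes $q$ coprime to the determinant. That condition therefore forces $q$ to be a power of $\zeta$.
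\end{remark}

\subsection{The Koopman Modulus}
Let $U\psi=\psi\circ F$ be the Koopman operator. The central quantity of this paper is
\begin{equation}\label{eq:omega}
\omega_S(\varepsilon)=\sup\big\{\|\psi\|_\Omega:\ \|\psi\|_r\le1,\ \|q(U)\psi\|_K\le\varepsilon\big\},
\end{equation}
where $\psi$ is real. It is large when zeros of the sensor are approximate eigenvalues of $U$ with smooth approximate eigenfunctions. Constant functions show that $\omega_S(\varepsilon)\gtrsim\varepsilon$. Since $F(K)\subset K$, \eqref{eq:bezout} gives
\begin{equation}\label{eq:cq}
\|c(U)\psi\|_K\asymp\|q(U)\psi\|_K .
\end{equation}

\section{Learning Through Blind Frequencies}\label{sec:main}

\subsection{Data Collection Strategy}
Fitting $f$ to the outputs is a nonconvex problem, so we fit the decoder. Let $\Psi^*$ be the last component of $\Theta$ and $\ell=m+n-1$. Then $\Psi^*(\Phi(x(i)))=s(i+\ell)$, and hence
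\begin{equation}\label{eq:self}
Cx(i+\ell)=\sum_{j=0}^{n-1}c_j\Psi^*\big(\Phi(x(i+j))\big).
\end{equation}
This equation involves only outputs, and it is linear in $\Psi^*$. With $Y(i)=(y(i),\dots,y(i+m-1))$, define
\begin{align*}
R_i(\Psi)&=y(i+\ell)-\sum_{j=0}^{n-1}c_j\Psi(Y(i+j)),\\
J_k(\Psi)&=\varepsilon\|\Psi\|_{\cH}+\max_{0\le i\le k-\ell}|R_i(\Psi)| .
\end{align*}
Here $\cH\subset W^r$ is a normed space of functions on $\R^{mp}$ that contains $C_c^\infty$ and satisfies $\|\cdot\|_r\le\|\cdot\|_{\cH}$. One choice is $W^r$ itself. Another is the reproducing kernel Hilbert space of a suitably scaled Mat\'ern kernel of smoothness greater than $r$. In that case the representer theorem makes the minimization of $J_k$ a finite second-order cone program.

\begin{algorithm}[t]
\caption{Data acquisition at time $k\ge\ell$}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\Psi_k\in\cH$ with $J_k(\Psi_k)\le\inf J_k+\varepsilon$;
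\STATE $\hat s_j\leftarrow\Psi_k(Y(k+j-\ell))$ for $j=0,\dots,n$;
\STATE $\hat x(k)\leftarrow[\hat s_0,\dots,\hat s_{n-1}]^T$;
\STATE $\hat f(k)\leftarrow\hat s_n-a^T\hat x(k)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses no measurement later than $y(k)$, and it does not use $\Gamma$. To make it Borel, fix in each ball of $\cH$ of rational radius a countable subset that is dense for locally uniform convergence, and take the first admissible element of their union.

\subsection{Performance Analysis}
The modulus \eqref{eq:omega} is the exact order of the attainable error.

\begin{theorem}\label{th:opt}
Let $S\in\cS(\Gamma)$. The following hold with $\Gamma'$, $\tau_0>0$ and implied constants that depend only on $A,b,C,m,r,\Gamma$.
\begin{itemize}
\item[(a)] If $\|\Psi^*\|_{\cH}\le\Gamma$, which is automatic for $\cH=W^r$, then Algorithm~\ref{alg} achieves $E_S(\varepsilon)\lesssim\omega_S(\varepsilon)$.
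\item[(b)] For all $\varepsilon$ and $0<\tau\le\tau_0$ there is $S'=(g,x'(0))\in\cS(\Gamma')$ with $\sup|g-f|+|x'(0)-x(0)|\lesssim\tau$ and $\omega_{S'}\asymp\omega_S$, such that every learner has
\[
\max\{E_S(\varepsilon),E_{S'}(\varepsilon)\}\ge\tau\,\omega_S(\varepsilon)/4 .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:opt}.\end{IEEEproof}

Thus even a learner told that the truth is $S$ or $S'$ gains at most a constant factor over Algorithm~\ref{alg} with $\cH=W^r$. Since $f$ is Lipschitz, part (a) also gives $|\hat f(k)-f(\hat x(k))|\lesssim\omega_S(\varepsilon)$ for large $k$. After a transient, the estimates therefore form a training set with bounded noise, as GP regression in \cite{coin} requires.

It remains to decide when the modulus tends to zero.

\begin{definition}
A number $z$ with $|z|=1$ is a \emph{clock frequency} of $S$ if some complex $\varphi\in W^r$ satisfies $\varphi(x(k))=z^k$ for all $k\ge0$. The scenario is \emph{resonant} if some zero is a clock frequency.
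\end{definition}

A \emph{hyperbolic measure} is an ergodic $F$-invariant probability measure with no zero Lyapunov exponent. The exponents may all have the same sign, and $-\infty$ is allowed.

\begin{theorem}\label{th:clock}
Let $S$ be a scenario.
\begin{itemize}
\item[(a)] $\omega_S(\varepsilon)\to0$ if and only if $S$ is not resonant.
\item[(b)] If $r\ge n+1$ and $\Omega$ carries a hyperbolic measure, then every clock frequency is a root of unity.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:clock}.\end{IEEEproof}

Part (a) has a simple interpretation. A hidden oscillation can be absorbed into a smooth change of coordinates precisely when its phase can be read from the state. Part (b) is evident if $\Omega$ contains a periodic point. In general it need not contain one, and it may be a Cantor set, so the eigenvalue equation cannot simply be differentiated. The proof uses Sard's theorem to find a direction in which it can.

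\subsection{Learning Under a Gaussian Process Prior}
Let $f$ now be a centered GP with a squared exponential kernel, as in the simulations of \cite{coin}. Its sample paths are smooth. Write $q=\zeta^{n_0}q_0$ with $q_0(0)\ne0$.

\begin{lemma}\label{lem:takens}
If no zero is a root of unity, then almost surely
\[
\Phi_0:x(0)\mapsto\big((q_0(\sigma)s)(k)\big)_{0\le k<10n^2}
\]
is an injective immersion of $\R^n$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:gp}.\end{IEEEproof}

\begin{theorem}\label{th:gp}
There is a learner that, for almost every $f$, learns every bounded trajectory whose limit set carries a hyperbolic measure if and only if no zero is a root of unity. More precisely:
\begin{itemize}
\item[(a)] Suppose no zero is a root of unity, and take $r=n+1$ and $m=10n^2+\deg t$. Almost surely, every bounded trajectory has a decoder in $C_c^\infty$, and Algorithm~\ref{alg} learns all that are not resonant. These include all whose limit set carries a hyperbolic measure.
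\item[(b)] Suppose some zero is a primitive $P$-th root of unity. Any given learner almost surely fails on every periodic trajectory of least period $P$. With positive probability there is such a trajectory that is hyperbolic and attracting.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gp}.\end{IEEEproof}

This explains \eqref{eq:two}. The zeros $(3\pm4\mathrm i)/5$ of the first sensor are not algebraic integers, so they are not roots of unity. The zeros of the second are $e^{\pm\mathrm i\pi/3}$.

\begin{remark}
Sensors that pool their measurements act as one sensor with $q=\gcd(q_1,\dots,q_N)$. Such a network learns in the sense of Theorem~\ref{th:gp} exactly when no root of unity is a zero of every member. This remains possible when all members share a blind frequency.
\end{remark}

\section{Case Studies}\label{sec:cases}
We now evaluate the modulus for the standard types of long-term behavior. Let $\mu$ be the largest multiplicity of a zero on the unit circle, with $\mu=0$ if there is none. Constants in this section may depend on $S$.

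\begin{theorem}\label{th:rates}
If $\mu=0$, then $\omega_S(\varepsilon)\asymp\varepsilon$ for every scenario. If $\mu\ge1$, the following hold as $\varepsilon\to0$.
\begin{itemize}
\item[(a)] Let $\Omega$ be a cycle of least period $P$. Then $\omega_S(\varepsilon)\asymp1$ if some zero satisfies $z^P=1$, and $\omega_S(\varepsilon)\asymp\varepsilon$ otherwise.
\item[(b)] Let $q(1)\ne0$, let $F$ be a diffeomorphism near $\Omega$, and let $\Omega$ be an infinite, topologically mixing, locally maximal hyperbolic set. Then
\[
\omega_S(\varepsilon)\asymp\varepsilon\log^\mu(1/\varepsilon).
\]
\item[(c)] Let $q(1)\ne0$, and let $K=\Omega$ be the image of a smooth embedding of $\R^d/\mathbb Z^d$ under which $F$ acts as $\theta\mapsto\theta+\alpha$. For $\alpha$ outside a null set depending only on $q$ and $d$,
\[
\omega_S(\varepsilon)=\varepsilon^{\,r/(r+\mu d)+o(1)} .
\]
\end{itemize}
\end{theorem}
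\begin{IEEEproof}See Appendix~\ref{app:rates}.\end{IEEEproof}

The condition $q(1)\ne0$ is necessary, since $1$ is a clock frequency of every scenario. Under Assumption~\ref{as:dec}, Theorem~\ref{th:opt} turns these formulas into optimal errors. Chaos is thus easier to learn through a blind frequency than quasi-periodic motion. For example, take the first sensor in \eqref{eq:two} and $r=1$. A trajectory that fills a mixing horseshoe is learned with error of order $\varepsilon\log(1/\varepsilon)$. A sinusoid of typical frequency has a linear decoder, yet its locally optimal error is $\varepsilon^{1/2+o(1)}$, because its harmonics come close to the blind frequency.

\section{Conclusion and Discussion}\label{sec:end}
A blind frequency prevents the reconstruction of arbitrary inputs, but it prevents the learning of decodable dynamics only at resonance. One Koopman modulus gives the optimal error, and a convex program attains it. Under a GP prior, and in the presence of a hyperbolic measure, only roots of unity are an obstruction.

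The results have several limits. First, they concern ultimate errors and do not bound the transient. Second, the lower bound of Theorem~\ref{th:opt} is relative to $W^r$, and a smoother class can permit a better rate, as Theorem~\ref{th:rates}(c) shows. Third, we treat a scalar nonlinearity without process noise. Finally, we do not know whether the hyperbolic measure can be dropped from Theorem~\ref{th:gp}. It would suffice to show that a prescribed irrational frequency is almost surely a clock frequency of no bounded trajectory.

\appendices

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}
\emph{Part (a).} Fix an admissible noise sequence. For $\Psi\in\cH$ put $\psi=(\Psi-\Psi^*)\circ\Phi$. Since $|Y(i)-\Phi(x(i))|\le\sqrt m\,\varepsilon$ and $\Psi$ is Lipschitz, \eqref{eq:self} gives
\begin{equation}\label{eq:res}
\big|R_i(\Psi)+(c(U)\psi)(x(i))\big|\lesssim\varepsilon(1+\|\Psi\|_{\cH}).
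\end{equation}
Taking $\Psi=\Psi^*$ shows that $J_k(\Psi^*)\lesssim\varepsilon$. Hence $J_k(\Psi_k)\lesssim\varepsilon$, and in particular $\|\Psi_k\|_{\cH}\lesssim1$. By (W1) and \eqref{eq:res}, the functions $\psi_k=(\Psi_k-\Psi^*)\circ\Phi$ satisfy
\begin{equation}\label{eq:psik}
\|\psi_k\|_r\lesssim1,\qquad \max_{i\le k-\ell}|(c(U)\psi_k)(x(i))|\lesssim\varepsilon .
\end{equation}
At time $k$ we have
\[
\hat s_j-s(k+j)=\psi_k(x(k+j-\ell))+O(\varepsilon).
\]
Fix $j$, and choose times along which $|\psi_k(x(k+j-\ell))|$ tends to its upper limit. By (W3), along a subsequence $\psi_k\to\psi$ uniformly on $K$ and $x(k+j-\ell)\to\xi\in\Omega$. The upper limit then equals $|\psi(\xi)|$.

Passing to the limit in \eqref{eq:psik} for each fixed $i$ gives $\|\psi\|_r\lesssim1$ and $\|c(U)\psi\|_K\lesssim\varepsilon$. By \eqref{eq:cq}, a fixed multiple of $\psi$ is admissible in \eqref{eq:omega}, so $|\psi(\xi)|\lesssim\omega_S(\varepsilon)$. Since $\varepsilon\lesssim\omega_S(\varepsilon)$ and $f(x(k))=s(k+n)-a^Tx(k)$, the claim follows.

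\emph{Part (b).} Choose $\psi_0$ admissible in \eqref{eq:omega} with $\|\psi_0\|_\Omega\ge\omega_S(\varepsilon)/2$, and put $\psi=U^m\psi_0$. Then $\|q(U)\psi\|_K\le\varepsilon$, and $\|\psi\|_\Omega=\|\psi_0\|_\Omega$ because $F(\Omega)=\Omega$. Define
\[
h=\id+\tau[\psi,U\psi,\dots,U^{n-1}\psi]^T,\qquad G=h\circ F\circ h^{-1}.
\]
For small $\tau_0$ the inverse exists by (W1) and (W2).

For $j<n$ the components of $h$ satisfy $h_j\circ F=h_{j+1}$. For the last component,
\[
h_n\circ F=a^Th+f+\tau\chi_A(U)\psi,
\]
where $\chi_A(\zeta)=\zeta^n-a^T[1,\zeta,\dots,\zeta^{n-1}]^T$. Therefore
\[
G(x)=Ax+bg(x),\qquad g=(f+\tau\chi_A(U)\psi)\circ h^{-1}.
\]
We have $\|g\|_r\lesssim1$ and $\sup|g-f|\lesssim\tau$. The scenario $S'=(g,h(x(0)))$ has the trajectory $x'(k)=h(x(k))$. Composition with $h$ is an isomorphism of $W^r$, with uniform bounds, that intertwines the two Koopman operators. Hence $\omega_{S'}\asymp\omega_S$.

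To find a decoder for $S'$, let $\Phi'$ be its window map and put $e=(U^jc(U)\psi_0)_{0\le j<m}$. For $x\in K$,
\[
\Phi'(h(x))=\Phi(x)+\tau e(F^m(x))=\Lambda(\Phi(x)),
\]
where $\Lambda=\id+\tau\,e\circ\Theta$. For small $\tau_0$, (W2) applies to $\Lambda$. Then $\Theta'=h\circ\Theta\circ\Lambda^{-1}$ satisfies $\Theta'\circ\Phi'=G^m$ on $h(K)$ and $\|\Theta'\|_r\lesssim1$. Thus $S'\in\cS(\Gamma')$.

Finally, $Cx'(k)-Cx(k)=\tau(c(U)\psi)(x(k))$. By \eqref{eq:cq} this has norm at most $\varepsilon$ when $\tau_0$ is small. So $y=Cx'$ is an admissible measurement sequence in both scenarios, while
\[
\limsup_k|x'(k)-x(k)|\ge\tau\|\psi\|_\Omega\ge\tau\omega_S(\varepsilon)/2 .
\]
The triangle inequality completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:clock}}\label{app:clock}
For a zero $z$ of multiplicity $\mu_z$, put $Q_z=q/(\zeta-z)^{\mu_z}$. If $q\ne1$, these polynomials have no common root, so there are polynomials $B_z$ with
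\begin{equation}\label{eq:partial}
\textstyle\sum_zB_zQ_z=1 .
\end{equation}

\emph{Part (a).} Suppose a zero $z$ is a clock frequency, with function $\varphi$. Then $q(U)\re\varphi=0$ on $K$. Also $\|\re\varphi\|_\Omega>0$, since $\re z^k\not\to0$. Hence $\omega_S$ is bounded away from zero.

Conversely, suppose $\omega_S(\varepsilon)\not\to0$. By (W3) there is $\psi\in W^r$ with $\|\psi\|_\Omega>0$ and $q(U)\psi=0$ on $K$. The sequence $u(k)=\psi(x(k))$ is bounded, solves $q(\sigma)u=0$, and does not tend to zero. By \eqref{eq:partial}, $Q_z(\sigma)u$ does not tend to zero for some zero $z$. This sequence is annihilated by $(\sigma-z)^{\mu_z}$, so $z\ne0$ and it equals $z^k$ times a polynomial in $k$. As it is bounded and does not decay, $|z|=1$ and the polynomial is a constant $\gamma\ne0$. The function $\varphi=\gamma^{-1}Q_z(U)\psi$ shows that $z$ is a clock frequency.

\emph{Part (b).} Suppose $z$ is a clock frequency and not a root of unity. Both $F$ and $\varphi$ are of class $C^n$, and on $\Omega$ we have $|\varphi|=1$ and $\varphi\circ F=z\varphi$. Let $\nu$ be any ergodic measure on $\Omega$. We show that it has a zero exponent. The image of $\nu$ under $\varphi$ is invariant under an irrational rotation, so it is normalized arc length.

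\emph{Step 1: tangent spaces of $\Omega$.} Let $\mathcal I$ be the set of real $C^n$ functions on $\R^n$ that vanish on $\Omega$. For $x\in\Omega$ put
\[
T_x=\bigcap_{u\in\mathcal I}\ker Du(x),
\]
and let $\Pi_x$ be the orthogonal projection onto $T_x$. It is Borel in $x$, since $\mathcal I$ may be replaced by a countable subset that is dense for local $C^1$ convergence.

If $u\in\mathcal I$, then $u\circ F\in\mathcal I$. Hence $DF(x)T_x\subset T_{F(x)}$. The real and imaginary parts of $\varphi\circ F-z\varphi$ lie in $\mathcal I$, so
\[
D\varphi(F(x))DF(x)w=zD\varphi(x)w\qquad(w\in T_x).
\]
Put $M(x)=DF(x)\Pi_x$ and $\vartheta(x)=\Pi_x\im\big(\overline{\varphi(x)}\nabla\varphi(x)\big)$. The last two facts give
\begin{equation}\label{eq:covector}
M(x)^T\vartheta(F(x))=\vartheta(x).
\end{equation}

\emph{Step 2: $\vartheta\ne0$ almost everywhere.} Let $\Omega_d=\{x\in\Omega:\dim T_x=d\}$ and $x\in\Omega_d$. Choose $n-d$ functions in $\mathcal I$ with independent differentials at $x$. Near $x$, their common zero set is a $d$-dimensional $C^n$ manifold $X$ that contains a neighborhood of $x$ in $\Omega$. For $x'\in X\cap\Omega_d$, the space $T_{x'}$ is contained in the tangent space of $X$, and the dimensions agree, so the two spaces are equal.

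If also $\vartheta(x')=0$, then $x'$ is a critical point of the circle-valued $C^n$ map $\varphi/|\varphi|$ on $X$. Since $d\le n$, Sard's theorem shows that its critical values have zero length. Countably many such manifolds cover each $\Omega_d$. Thus $\varphi(\{\vartheta=0\})$ has zero length, and so $\nu\{\vartheta=0\}=0$.

\emph{Step 3: a zero exponent.} The cocycle generated by $M$ is $M_k(x)=DF^k(x)\Pi_x$. Each of its finite Lyapunov exponents is therefore an exponent of $DF$. Pass to the natural extension of $\nu$, an ergodic measure on backward orbits $(x_0,x_{-1},\dots)$. The matrices $M_k(x_{-k})^T$ form a cocycle over the inverse shift. It has the same exponents as $M$, because for both cocycles the sum of the $j$ largest is $\lim_k k^{-1}\int\log\|\wedge^jM_k\|\,d\nu$.

By Oseledets' theorem \cite[Ch.~3]{arnold}, almost surely every nonzero vector has a growth rate under this cocycle, and that rate is one of the exponents. By \eqref{eq:covector},
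\[
M_k(x_{-k})^T\vartheta(x_0)=\vartheta(x_{-k}).
\]
The right side is bounded. By Step 2 and Poincar\'e recurrence, it almost surely does not tend to zero. The growth rate of $\vartheta(x_0)$ is therefore zero, and $\nu$ is not hyperbolic. \hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:takens} and Theorem~\ref{th:gp}}\label{app:gp}
The kernel has a positive spectral density. Consequently, every nonzero compactly supported distribution applied to $f$ has positive variance. In particular, the values and gradients of $f$ at distinct points form a nondegenerate Gaussian vector. By the Hahn--Banach theorem, it also follows that the law of $f$ has full support in $C^1$ of any closed ball.

We need the following form of Bulinskaya's lemma (cf.\ \cite{azais}).

\begin{lemma}\label{lem:bul}
Let $Z$ be an $\R^N$-valued Gaussian field on a Euclidean space, with $C^1$ paths. Let $D$ be a set of zero $N$-dimensional Hausdorff measure, at each point of which $Z$ is nondegenerate. Then almost surely $Z$ has no zero in $D$.
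\end{lemma}
\begin{IEEEproof}
By taking countable unions, we may assume that $D$ lies in a ball and that the density of $Z(\theta)$ is at most $L$ for $\theta\in D$. We may also restrict to the event that $Z$ is $L$-Lipschitz on that ball. Cover $D$ by balls with centers $\theta_i\in D$ and radii $\rho_i$ such that $\sum\rho_i^N<\eta$. A zero in $D$ forces $|Z(\theta_i)|\le L\rho_i$ for some $i$. This has probability $O(\eta)$, and $\eta$ is arbitrary.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:takens}}
Let $d=\deg q_0<n$. The case $d=0$ is trivial, so let $d\ge1$. Let $V$ be the $d$-dimensional space of real sequences with $q_0(\sigma)\delta=0$. For $\delta\in V$ put $\Delta(k)=[\delta(k),\dots,\delta(k+n-1)]^T$. The operators $\sigma$ and $\sigma^j-1$ for $j\ge1$ are invertible on $V$, and each map $\delta\mapsto\Delta(k)$ is injective. Hence, for $\delta\ne0$,
\begin{equation}\label{eq:distinct}
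\Delta(0),\Delta(1),\dots\text{ are nonzero and pairwise distinct.}
\end{equation}

Below we regard values of $s$ and the sequence $\delta$ as deterministic parameters. The difference of the two sides of \eqref{eq:rec} is then a Gaussian field in these parameters. Each possible failure of the lemma gives more nondegenerate equations than parameters, and Lemma~\ref{lem:bul} excludes it.

\emph{Injectivity.} Suppose $x(0)\ne x'(0)$ have the same image. Then $s'-s$ agrees with some $\delta\in V\setminus\{0\}$ at all times below $10n^2$. By \eqref{eq:distinct}, the pairs $(x(k),x'(k))$ with $k\le9n^2$ are distinct. So one of the two orbits, say $x$, has at least $3n$ different points. An orbit visits no new point after its first repetition, and therefore $x(0),\dots,x(3n-1)$ are distinct.

Suppose first that the $4n$ points $x(k),x'(k)$ with $k<2n$ are all distinct. At these points, \eqref{eq:rec} gives $4n$ nondegenerate equations. The parameters $s(0),\dots,s(3n-1)$ and $\delta$ have dimension $3n+d<4n$.

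Otherwise $x'(i)=x(j)$ or $x'(i)=x'(j)$ for some $i\ne j$ below $2n$; note that $x'(i)\ne x(i)$ by \eqref{eq:distinct}. The coincidence persists in time. Within the window, $s(k+j)-s(k+i)$ thus equals $\delta(k+i)$ in the first case and $\delta(k+i)-\delta(k+j)$ in the second. It follows that $(s(0),\dots,s(4n-1))$ is a linear function of $s(0),\dots,s(2n-1)$ and $\delta$. It therefore lies in one of finitely many subspaces of dimension at most $2n+d<3n$. But \eqref{eq:rec} gives $3n$ nondegenerate equations at $x(0),\dots,x(3n-1)$.

\emph{Immersion.} Suppose $D\Phi_0(x(0))w=0$ with $w\ne0$. The derivative of $s$ in the direction $w$ agrees with some $\delta\in V\setminus\{0\}$ at all times below $10n^2$. For $k<9n^2$ it satisfies
\begin{equation}\label{eq:var}
\delta(k+n)=\big(a+\nabla f(x(k))\big)^T\Delta(k).
\end{equation}
If $x(0),\dots,x(2n-1)$ are distinct, then \eqref{eq:rec} and \eqref{eq:var} at these points are $4n$ equations in $3n+d$ parameters. They are nondegenerate because $\Delta(k)\ne0$.

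Otherwise, after shifting time by less than $2n$, the orbit has least period $P<2n$. Scale $\delta$ to have norm one in $V$. Let $Q$ be the monic real polynomial of least degree with $Q(\sigma^P)\delta=0$, and let $d'\le d$ be its degree. It divides the characteristic polynomial of $\sigma^P$ on $V$, so there are finitely many possible $Q$. The kernel of $Q(\sigma^P)$ has dimension at most $Pd'$. For fixed $P$ and $Q$, the parameters $(s,\delta)$ therefore lie in a manifold of dimension at most $P+Pd'-1$.

By minimality of $Q$, for each $j<P$ the vectors $\Delta(j+lP)$ with $0\le l<d'$ are linearly independent. So \eqref{eq:var} at these times, together with \eqref{eq:rec} at the $P$ points of the cycle, gives $P+Pd'$ nondegenerate equations. All the times used are below $2n+2n^2<9n^2$. This excludes the last case. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:gp}}
\emph{Part (a).} Fix $f$ for which Lemma~\ref{lem:takens} holds, and any bounded trajectory. The map $\Phi_0$ embeds every closed ball. A tubular neighborhood and a cutoff then give a smooth map $\Theta_0$ with $\Theta_0\circ\Phi_0=\id$ on $K$. By \eqref{eq:bezout},
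\[
\sigma^{n_0}q_0(\sigma)s=t(\sigma)^TCx .
\]
Hence $\Phi_0\circ F^{n_0}=L\Phi$ for a constant matrix $L$. Multiplying $F^{m-n_0}\circ\Theta_0\circ L$ by a cutoff equal to one on $\Phi(K)$ gives a decoder in $C_c^\infty$. Theorems~\ref{th:opt}(a) and~\ref{th:clock} give the remaining claims.

\emph{Part (b).} Identify $P$-periodic sequences $s$ with points of $\R^P$. Let $D$ consist of those for which $x(0),\dots,x(P-1)$ are distinct and the learner, fed with $y=c(\sigma)s$, satisfies
\[
\limsup_k|\hat x(k)-x(k)|\to0\quad\text{along }\varepsilon=1/j .
\]
The set $D$ is Borel and does not depend on $f$. If $z$ is the given zero, adding a multiple of $(\re z^k)_k$ to $s$ leaves $y$ unchanged. So $D$ meets every line in this direction at most once, and it is Lebesgue null by Fubini's theorem. Lemma~\ref{lem:bul}, applied to the $P$ equations \eqref{eq:rec}, shows that almost surely no periodic trajectory of $f$ lies in $D$.

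For existence, take $s\in\R^P$ with distinct entries. Choose a smooth $f_0$ that satisfies \eqref{eq:rec} along $s$ and has $\nabla f_0=-a$ at the $P$ states. There the Jacobian of the dynamics is the nilpotent shift matrix, so all multipliers of the cycle vanish. A hyperbolic attracting cycle of least period $P$ therefore exists for all $f$ that are $C^1$-close to $f_0$ on a ball, and this event has positive probability. The uniform measure on that cycle is hyperbolic, which proves the necessity asserted in the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:rates}}\label{app:rates}
Since $F(\Omega)=\Omega$, we have $\|U\psi\|_\Omega=\|\psi\|_\Omega$, and so
\begin{equation}\label{eq:off}
\|(U-z)\psi\|_\Omega\ge\big|1-|z|\big|\,\|\psi\|_\Omega .
\end{equation}
Applying this to each factor of $q$ settles the case $\mu=0$.

\emph{Part (a).} On functions on the cycle, the eigenvalues of $U$ are the $P$-th roots of unity. If none is a zero, then $q(U)$ is invertible there and $\omega_S(\varepsilon)\lesssim\varepsilon$. If a zero has $z^P=1$, choose $\varphi$ constant near each point of the cycle so that $\varphi(x(k))=z^k$ for all large $k$. The finitely many remaining states that lie off the cycle are distinct and isolated in $K$, and bump functions correct the values there. So $S$ is resonant.

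\emph{Part (b), upper bound.} The set $\Omega$ is a H\"older factor of a mixing subshift of finite type \cite{kh}. Hence there is $L$ such that, for each $x\in\Omega$ and each integer $P\ge L\log(1/\varepsilon)$, some $\xi\in\Omega$ with $F^P(\xi)=\xi$ lies within $\varepsilon$ of $x$.

Let $|z|=1$ and $z\ne1$. Suppose that $\|u\|_1\lesssim1$ and $\|(U-z)u\|_\Omega\le\eta$, where $\eta\ge\varepsilon$. Telescoping along the orbit of $\xi$ gives
\[
|1-z^P|\,|u(\xi)|\le P\eta .
\]
Of two consecutive integers $P$, one has $|1-z^P|\ge|1-z|/2$. Therefore $\|u\|_\Omega\lesssim\eta\log(1/\varepsilon)$.

Now let $\psi$ be admissible in \eqref{eq:omega}. For a zero $z$ on the unit circle, applying this estimate $\mu_z$ times gives $\|Q_z(U)\psi\|_\Omega\lesssim\varepsilon\log^{\mu_z}(1/\varepsilon)$. For the other zeros, \eqref{eq:off} gives $\|Q_z(U)\psi\|_\Omega\lesssim\varepsilon$. The upper bound follows from \eqref{eq:partial}.

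\emph{Part (b), lower bound.} The set $\Omega$ contains a nonperiodic point $\xi$ that is homoclinic to a cycle, so $\inf_{j\ge1}|F^j(\xi)-\xi|>0$. As $F^{-1}$ is Lipschitz on $\Omega$, the points $F^j(\xi)$ with $0\le j\le\mu T$ are at mutual distances at least $e^{-O(T)}$.

Let $z$ be a zero on the unit circle of multiplicity $\mu$. A sum of disjoint bumps gives a function $u$ with $|u|\le1$, $\|u\|_r\le e^{O(T)}$, and $u(F^j(\xi))=z^j$ for $0\le j\le\mu T$. Put
\[
p_T(\zeta)=\Big(\sum_{j=0}^{T-1}(\zeta/z)^j\Big)^{\mu}.
\]
Then $(p_T(U)u)(\xi)=p_T(z)=T^\mu$, and (W1) gives $\|p_T(U)u\|_r\le e^{L'T}$ for a constant $L'$. Moreover
\[
q\,p_T=(-z)^\mu Q_z\cdot\big(1-(\zeta/z)^T\big)^\mu ,
\]
and the absolute values of the coefficients of this polynomial have a sum bounded independently of $T$. Take $T=\lfloor\log(1/\varepsilon)/L'\rfloor$. For a small constant $\gamma>0$, the function $\psi=\gamma\varepsilon\re(p_T(U)u)$ is admissible in \eqref{eq:omega}, and $\psi(\xi)=\gamma\varepsilon T^\mu$.

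\emph{Part (c).} Restriction to the torus and extension from it are bounded in $W^r$, so we work on $\R^d/\mathbb Z^d$. The operator $q(U)$ multiplies the Fourier mode $j\in\mathbb Z^d$ by $\lambda_j=q(e^{2\pi\mathrm i\,j\cdot\alpha})$, and $\lambda_0\ne0$.

For $0<\beta<1/\mu$, the integral of $|\lambda_j|^{-\beta}$ over $\alpha$ is finite and is the same for all $j\ne0$. Hence $\sum_{j\ne0}|j|^{-d-\eta}|\lambda_j|^{-\beta}<\infty$ for almost every $\alpha$, for each $\eta>0$. Since $\beta<1$,
\[
\sum_{|j|\le N}|\lambda_j|^{-1}\le\Big(\sum_{|j|\le N}|\lambda_j|^{-\beta}\Big)^{1/\beta}\lesssim N^{(d+\eta)/\beta}.
\]
Letting $\eta\to0$ and $\beta\to1/\mu$ along sequences bounds this sum by $N^{\mu d+o(1)}$. The Fourier coefficients of an admissible $\psi$ are at most $\varepsilon/|\lambda_j|$ in modulus. A smooth Fourier cutoff to $|j|\le N$ changes $\psi$ by $O(N^{-r})$ uniformly. Therefore
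\[
\omega_S(\varepsilon)\lesssim N^{-r}+\varepsilon N^{\mu d+o(1)} .
\]

For the lower bound we use a consequence of the Khinchin and transference theorems \cite[Chs.~V and~VII]{cassels}: for almost every $\alpha$, the points $j\cdot\alpha$ with $|j|\le N$ are $N^{-d+o(1)}$-dense modulo one. Approximating a zero of multiplicity $\mu$ gives some $|j|\le N$ with $|\lambda_j|\le N^{-\mu d+o(1)}$. Multiples of $\cos(2\pi j\cdot\theta)$ then show that
\[
\omega_S(\varepsilon)\gtrsim\min\{N^{-r},\varepsilon N^{\mu d-o(1)}\}.
\]
Taking $N=\varepsilon^{-1/(r+\mu d)}$ in both bounds completes the proof. \hfill$\blacksquare$

\end{document}
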